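# Exponential lower bounds for composing contracts on dynamical systems in driving variable form

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies compositional reasoning with the assume/guarantee contracts of Besselink, Johansson and van der Schaft, in which linear systems are compared by simulation and interconnected by variable sharing. Whereas a single contract can be verified by linear algebra, it is shown that deciding whether a list of component contracts entails a global contract is coNEXP-hard when the numbers of contracts and external variables are part of the input. This holds even if each component assumption and guarantee is one scalar equation of order at most one, and it excludes efficient algorithms unconditionally. Deciding whether the contracts allow a non-autonomous interconnection is NEXP-hard. For rational data, both problems lie in EXPSPACE, and the lower bounds are exact if the existential theory of the reals is in NP. The results are illustrated by an example in which every counterexample has exponentially many states.

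## I. Introduction

Contracts are meant to let a designer draw conclusions about an interconnected system from the specifications of its components alone [2]. For continuous-time linear systems, Besselink, Johansson and van der Schaft [1] proposed contracts whose assumptions and guarantees are systems in driving variable form. They reduced implementation and refinement to computations with controlled invariant subspaces, and named composition as the next step for the theory.

However, a composition of contracts refers to all implementations of the components, whatever their state dimension. This paper shows that the efficient tests of [1] cannot be extended to that setting. We say that contracts $\mathcal C_1,\dots,\mathcal C_k$ *entail* a contract $\mathcal C$ if every composition of their implementations implements $\mathcal C$. In complexity statements, contracts are given by rational matrices, and both $k$ and the number $q$ of external variables are part of the input. The contributions are as follows.

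First, contracts are related to divisibility constraints between linear forms in unknown real polynomials. Such constraints describe exactly when the components can be implemented so that their composition retains a free variable.

Second, as the main result, we prove that this question is NEXP-hard and that entailment is coNEXP-hard. Component contracts made of two scalar equations of order at most one suffice. Unlike NP-hardness, these bounds need no conjecture to imply intractability: entailment has no polynomial-time algorithm, and no sound and complete proof system with proofs of polynomial length.

Third, we show that little room remains above these bounds. If entailment fails, there is a counterexample with $N^{O(q)}$ states, where $N$ is polynomial in the dimensions of the data. Both problems are therefore in EXPSPACE. They are complete for NEXP and coNEXP, respectively, if the existential theory of the reals is in NP. Unconditional completeness is not proved.

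Fourth, an example shows that the exponent $O(q)$ is optimal up to a constant factor.

Related work obtains composition rules for contracts with designated inputs and outputs, by simulation for series interconnections [4] and by linear programming in discrete time [5]. Conjunction of behavioral contracts is characterized in two special cases in [3]. Our bounds concern the variable sharing framework of [1] and do not apply to those settings.

Over the integers, addition and divisibility have a decidable existential theory [6], [7]. It lies in NEXP [8] and was recently shown to be NEXP-hard by Barros, Cadilhac and Pérez [10], which is the closest earlier lower bound. Decidability for polynomial rings such as $\mathbb R[s]$ is due to Pheidas [11]. Our unknowns have arbitrary real coefficients, and our constraints include no order or degree comparison, so we give a separate reduction that does not use [10]. Encoding Boolean data by divisors of $s^m-1$ goes back to Plaisted [12]. Our upper bound adapts the local-to-global method of Lipshitz [6], as made quantitative in [8], [9].

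Section II characterizes simulation algebraically, and Section III translates contracts into divisibility. Lower and upper bounds follow in Sections IV and V. Section VI contains the example and Section VII the conclusions.

*Notation.* Let $K=\mathbb R(s)$. The degree of a rational function is that of its numerator minus that of its denominator. The degree of a matrix is the largest degree of an entry, and *proper* means of degree at most zero. A *prime* is a monic irreducible $p\in\mathbb R[s]$. The order of vanishing at $p$ is $\operatorname{ord}_p$, with $\operatorname{ord}_p0=\infty$; for a vector we take the minimum over its entries. Let $R_p=\{f\in K\mid\operatorname{ord}_pf\ge0\}$. For vectors $f,g$ over $K$, we write $f\mid g$ if $\operatorname{ord}_pf\le\operatorname{ord}_pg$ for all primes $p$. In particular, $0\mid g$ means $g=0$. A polynomial vector is *primitive* if its entries have greatest common divisor one. NEXP denotes nondeterministic exponential time, and hardness refers to polynomial-time many-one reductions.

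## II. Systems in driving variable form

Consider the system

$$
\Sigma:\quad \dot x=Ax+Gd,\qquad w=Cx,\qquad 0=Hx, \tag{1}
$$

with state $x\in\mathbb R^n$, external variable $w\in\mathbb R^q$ and driving variable $d$. Its consistent subspace $\mathcal V^*$ is the largest subspace $\mathcal V$ satisfying

$$
A\mathcal V\subset\mathcal V+\operatorname{im}G,\qquad \mathcal V\subset\ker H. \tag{2}
$$

We use simulation in the algebraic form given by [1, Lemma 1].

**Definition 1.** We write $\Sigma_1\preccurlyeq\Sigma_2$ if there is a subspace $\mathcal S\subset\mathcal V_1^*\times\mathcal V_2^*$ that projects onto $\mathcal V_1^*$ and has the following properties at every $(x_1,x_2)\in\mathcal S$. First, $C_1x_1=C_2x_2$. Second, for each $d_1$ with $A_1x_1+G_1d_1\in\mathcal V_1^*$ there is a $d_2$ such that

$$
(A_1x_1+G_1d_1,\;A_2x_2+G_2d_2)\in\mathcal S. \tag{3}
$$

The composition $\Sigma_1\otimes\Sigma_2$ consists of the equations of both systems and the constraint $w_1=w_2$. By [1, Lemma 2 and Theorem 3], $\preccurlyeq$ is a preorder in which $\Sigma_1\otimes\Sigma_2$ is a greatest lower bound of $\Sigma_1$ and $\Sigma_2$.

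Let $\mathfrak B(\Sigma)$ be the set of external trajectories of the smooth solutions of (1) on $\mathbb R$, and let

$$
\mathfrak L(\Sigma)=\{Cx\mid sx=Ax+Gd,\ Hx=0,\ d\text{ proper}\}\subset K^q .
$$

All elements of $\mathfrak L(\Sigma)$ have negative degree. Both $\mathfrak B$ and $\mathfrak L$ turn composition into intersection. Together they determine simulation, as the following restatement of the geometric conditions in [1], [13] shows.

**Lemma 1.** *$\Sigma_1\preccurlyeq\Sigma_2$ if and only if $\mathfrak B(\Sigma_1)\subset\mathfrak B(\Sigma_2)$ and $\mathfrak L(\Sigma_1)\subset\mathfrak L(\Sigma_2)$.*

*Proof.* In the definition of $\mathfrak L$, expand $x=\sum_{j\ge0}x^js^{-j-1}$ and $d=\sum_{j\ge0}d^js^{-j}$. Then $x^0=Gd^0$, $x^{j+1}=Ax^j+Gd^{j+1}$ and $Hx^j=0$. The span of the coefficients $x^j$ thus satisfies (2), so they all lie in $\mathcal V^*$.

Choose $F$ and $L$ with $(A+GF)\mathcal V^*\subset\mathcal V^*$ and $\operatorname{im}GL=\operatorname{im}G\cap\mathcal V^*$. Substituting $d=Fx+Ld'$ and restricting the state to $\mathcal V^*$ changes neither $\mathfrak B$, nor $\mathfrak L$, nor the simulation relations. We may therefore assume $H_1=0$ and $H_2=0$.

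Let $\mathcal S$ be as in Definition 1. In (3), $d_2$ can be chosen linearly in $(x_1,x_2,d_1)$. This gives a linear system with state space $\mathcal S$ and input $d_1$ in which $w_1=w_2$. Its trajectories prove the first inclusion, and its transfer matrix proves the second.

Conversely, let $\mathcal S$ be the consistent subspace of $\Sigma_1\otimes\Sigma_2$. Then $C_1x_1=C_2x_2$ on $\mathcal S$, and the first inclusion shows that $\mathcal S$ projects onto the state space of $\Sigma_1$. For constant $d_1$, the second inclusion provides a proper $d_2$ that yields the same element of $K^q$. The expansion above, applied to $\Sigma_1\otimes\Sigma_2$, gives $(G_1d_1,G_2d_2(\infty))\in\mathcal S$. By (2), condition (3) holds at each point of $\mathcal S$ for some pair of driving values. Adding the vectors just found gives it for every $d_1$. ∎

We use the following standard facts on elimination of latent variables [14]. There is a polynomial matrix $a$, called a *kernel representation* of $\Sigma$, with $\mathfrak B(\Sigma)=\ker a(\tfrac{d}{dt})$. It can be chosen with $q$ rows, some possibly zero, and with degree at most $n$. If $H=0$, then the kernel of $a$ over $K$ is the image of $T=C(sI-A)^{-1}G$.

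The system is *autonomous* if $\mathfrak L(\Sigma)=\{0\}$, which means that no component of $w$ is free. The simplest non-autonomous systems are

$$
\Sigma(u,\rho):\quad w=u(\tfrac d{dt})\ell,\qquad \ell^{(\deg u+\rho)}=d,
$$

where $u\in\mathbb R[s]^q$ is primitive, $\rho\ge1$, and $\ell$ is scalar. Such a system has the form (1) with $\deg u+\rho$ states, and

$$
\mathfrak B(\Sigma(u,\rho))=\operatorname{im}u(\tfrac d{dt}),\qquad
\mathfrak L(\Sigma(u,\rho))=\{v\in Ku\mid\deg v\le-\rho\}. \tag{4}
$$

**Lemma 2.** *Let $\Sigma$ have at most $n$ states and kernel representation $a$. Then*

$$
\{v\in\ker a\mid\deg v\le-n\}\subset\mathfrak L(\Sigma)\subset\ker a. \tag{5}
$$

*If $0\ne v\in\mathfrak L(\Sigma)$ and $u\in Kv$ is primitive, then $\Sigma(u,-\deg v)\preccurlyeq\Sigma$. If $\Sigma$ is non-autonomous, $v$ can be chosen so that $\deg u<n$.*

*Proof.* Assume $H=0$ as before, so that $\mathfrak L(\Sigma)=\{Td\mid d\text{ proper}\}$. Every minor of $T$ is proper and becomes polynomial upon multiplication by $\det(sI-A)$. Hence a nonsingular submatrix of maximal size has an inverse of degree at most $n$. Solving $Td=v$ with this submatrix gives (5). The second claim follows from (4), (5) and Lemma 1, because $\mathfrak L(\Sigma)$ contains all proper multiples of $v$. For the last claim, let $v$ be a nonzero column of $T$. ∎

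## III. Contracts as divisibility constraints

A contract is a pair $\mathcal C=(\mathcal A,\mathcal G)$ of systems (1). By [1, Lemma 5], $\Sigma$ implements $\mathcal C$ if and only if $\mathcal A\otimes\Sigma\preccurlyeq\mathcal G$. This can be tested with polynomially many arithmetic operations and zero tests [1, Theorem 6 and Remark 4]. We study two questions about several contracts.

**Definition 2.** The contracts $\mathcal C_1,\dots,\mathcal C_k$ *entail* $\mathcal C$ if $\Sigma_1\otimes\dots\otimes\Sigma_k$ implements $\mathcal C$ whenever each $\Sigma_i$ implements $\mathcal C_i$. They *admit a free variable* if this composition is non-autonomous for some choice of implementations.

The second property is a basic check against overspecification, since the zero system implements every contract.

Any system simulated by an implementation is again an implementation. So the compositions in Definition 2 are *common implementations*, that is, they implement every $\mathcal C_i$. Conversely, a common implementation $\Sigma$ is obtained, up to mutual simulation, by taking all $\Sigma_i=\Sigma$. Both questions therefore concern common implementations.

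The lower bounds use a small class of contracts. For a row $a=a^0+sa^1$ with integer coefficients, let $[a]$ be the following realization of $a^1\dot w+a^0w=0$ with $w=x$. If $a^1=0$, take $\dot x=d$ and $0=a^0x$. Otherwise, take

$$
\dot x=d-\frac{(a^1)^{\mathsf T}}{\|a^1\|^2}\,(a^0x+a^1d).
$$

Choosing $d=\dot w$, respectively $d=sv$, shows that $a$ is a kernel representation of $[a]$ and that

$$
\mathfrak L([a])=\{v\in\ker a\mid\deg v\le-1\}. \tag{6}
$$

Contracts of the form $([a],[g])$ are called *elementary*.

**Lemma 3.** *Let $\mathcal A,\mathcal G$ have at most $n$ states and kernel representations $a,g$. Then $\Sigma(u,\rho)$ implements $(\mathcal A,\mathcal G)$ if and only if*

$$
au\mid gu\qquad\text{and}\qquad\mathfrak L(\Sigma(u,\rho))\cap\mathfrak L(\mathcal A)\subset\mathfrak L(\mathcal G).
$$

*The first condition implies the second if $\rho\ge n$ or if the contract is elementary.*

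*Proof.* Apply Lemma 1. The inclusion of behaviors says that $(au)(\frac d{dt})\ell=0$ implies $(gu)(\frac d{dt})\ell=0$ for smooth scalar $\ell$. This is equivalent to $au\mid gu$. Under this condition, a nonzero $v$ in the displayed intersection forces $au=0$ and hence $gu=0$. Then $v\in\mathfrak L(\mathcal G)$ by (5) if $\rho\ge n$, and by (6) in the elementary case. ∎

Let $\mathcal I_\rho$ denote the system $w^{(\rho)}=d$ with $d\in\mathbb R^q$. Its behavior contains all smooth functions, and $\mathfrak L(\mathcal I_\rho)=\{v\mid\deg v\le-\rho\}$. The contract

$$
\mathcal C^\circ=(\mathcal I_1,\mathcal I_2)
$$

thus allows every environment, and guarantees that the driving variable has no direct effect on $\dot w$.

**Theorem 4.** *Let $a_i,g_i$ be kernel representations of the assumptions and guarantees of $\mathcal C_i$. Then $\mathcal C_1,\dots,\mathcal C_k$ admit a free variable if and only if*

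$$
a_iu\mid g_iu,\qquad i=1,\dots,k, \tag{7}
$$

*has a nonzero solution $u\in K^q$. For elementary contracts, this is also equivalent to their not entailing $\mathcal C^\circ$.*

*Proof.* A non-autonomous common implementation simulates some $\Sigma(u,\rho)$ by Lemma 2, and $u$ solves (7) by Lemma 3. Conversely, (7) is invariant under scaling, so a nonzero solution can be taken primitive. Then $\Sigma(u,\rho)$ is a common implementation for large $\rho$.

For elementary contracts, $\Sigma(u,1)$ is already a common implementation, and it violates $\mathcal C^\circ$. If (7) has no nonzero solution, every common implementation is autonomous and so implements $\mathcal C^\circ$ by Lemma 1. ∎

## IV. Lower bounds for contract composition

In this section, a *constraint* is a relation $f\mid g$, where $f$ and $g$ are affine in unknowns ranging over $\mathbb R[s]$, with coefficients in $\mathbb Z+s\mathbb Z$. Equations are included through $0\mid g$.

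Every list of constraints can be written as (7) for elementary contracts. Namely, homogenize it with a new unknown $u_0$, and require $u_0\mid u_j$ for every other unknown $u_j$. A nonzero solution has $u_0\ne0$ and can be scaled to a polynomial solution with $u_0=1$.

An unknown $\alpha$ is a real constant exactly when $\alpha=\beta+\beta'$ for some $\beta\mid1$ and $\beta'\mid1$. For constants $\alpha,\beta,\gamma$ and a polynomial $f$, we have

$$
f(\alpha)=\beta\iff s-\alpha\mid f-\beta,\qquad
\alpha\gamma=\beta\iff s-\alpha\mid s\gamma-\beta. \tag{8}
$$

Constraints can therefore evaluate polynomials and do arithmetic on constants. It is harder to specify one polynomial of exponential degree, since divisibility does not obviously bound a degree from above. We do so by enclosing unknown quotients between two known ones.

**Lemma 5.** *For every integer $e\ge1$, one can construct in polynomial time a solvable list of $O(1+\log e)$ constraints in which a designated unknown equals $s^e$ in every solution.*

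*Proof.* Require all unknowns to take the value one at $s=1$, so that they are nonzero. Write $(x,x')\lhd(y,y')$ for the constraints

$$
x\mid x',\qquad sx'\mid y,\qquad y\mid y',\qquad x+y\mid x'+y'.
$$

The first three make the quotients $\sigma=x'/x$ and $\sigma'=y'/y$ and the gap $\gamma=y/x$ polynomials, with $\deg\gamma>\deg\sigma$. The fourth then reads $1+\gamma\mid\sigma'-\sigma$. Consequently,

$$
\sigma'=\sigma\qquad\text{or}\qquad\deg\sigma'\ge\deg\gamma>\deg\sigma. \tag{9}
$$

Suppose that three pairs satisfy $\pi_1\lhd\pi_2\lhd\pi_3$, and that $\pi_1$ and $\pi_3$ have the same quotient $\sigma$. Then $\pi_2$ has quotient $\sigma$ too. Otherwise, by (9), the degree of its quotient would be both larger and smaller than $\deg\sigma$.

The binary expansion of $e$ gives integers $e_0=1$ and $e_{j+1}=2e_j+\epsilon_j$, with $\epsilon_j\in\{0,1\}$ and $e_\kappa=e$. Introduce unknowns $X_j,b_j,b_j'$ for $0\le j\le\kappa$, with $X_0=s$ and $b_0'=sb_0$. For each $j<\kappa$, introduce new unknowns $z_0,\dots,z_4$ and impose

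$$
\begin{gathered}
(1,X_j)\lhd(z_i,z_{i+1})\lhd(b_j,b_j'),\qquad i=0,1,2,3,\\
b_{j+1}=z_2,\qquad b_{j+1}'=s^{\epsilon_j}z_4,\qquad (1,X_{j+1})\lhd(b_{j+1},b_{j+1}').
\end{gathered}
$$

Assume inductively that $X_j=b_j'/b_j=s^{e_j}$. The first line gives $z_{i+1}=s^{e_j}z_i$ and $\deg z_0>e_j$. Hence $b_{j+1}'/b_{j+1}=s^{e_{j+1}}$ and $\deg b_{j+1}\ge3e_j+1>e_{j+1}$. This excludes the second alternative of (9) for the last relation, so $X_{j+1}=s^{e_{j+1}}$. Thus $X_\kappa=s^e$.

For solvability, put $m_\kappa=4e$ and $m_j=m_{j+1}+2e_j+1$. Take $X_j=s^{e_j}$, $b_j=s^{m_j}$, $b_j'=s^{m_j+e_j}$ and, at step $j$, $z_i=s^{m_{j+1}+(i-2)e_j}$. Related pairs have equal quotients. The remaining divisibilities follow from $m_{j+1}\ge4e$ and the definition of $m_j$. ∎

Call a polynomial *circular* if it is a product, possibly empty, of factors $1-\xi s$ with $\xi$ a root of unity. In the manner of Kronecker substitution, identities between circular polynomials can be checked at a single point.

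**Lemma 6.** *Let $f,h$ be circular of degree at most $E$, and let $c>2^{E+1}$ be an integer. If $f(c)=h(c)$, then $f=h$.*

*Proof.* The coefficients of $f-h$ are algebraic integers, all of whose conjugates have modulus at most $2^{E+1}$. Suppose $f\ne h$, and let $\delta$ be the lowest nonzero coefficient. The equation $f(c)=h(c)$ shows that $\delta/c$ is an algebraic integer. It is nonzero and all its conjugates have modulus less than one. Its norm is then a nonzero integer of modulus less than one, a contradiction. ∎

Lemma 5 lets an unknown range over the divisors of $s^m-1$ for exponentially large $m$. Lemma 6 lets us multiply such divisors and substitute $s^r$ for $s$, which moves their roots. Two such substitutions provide the two directions of an exponentially large grid.

**Theorem 7.** *Deciding whether a list of constraints has a solution over $\mathbb R[s]$ is NEXP-hard.*

*Proof.* See Appendix A. ∎

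The main result now follows.

**Theorem 8.** *Given $q$ and elementary contracts $\mathcal C_1,\dots,\mathcal C_k$ with $q$ external variables,*

1. *deciding whether they admit a free variable is NEXP-hard;*
2. *deciding whether they entail $\mathcal C^\circ$ is coNEXP-hard.*

*Proof.* Homogenize the constraints of Theorem 7 and apply Theorem 4. The realizations $[a]$ are computable in polynomial time. ∎

**Corollary 9.** *There is an $\varepsilon>0$ such that neither problem is decidable in deterministic time $O(2^{\lambda^\varepsilon})$ on inputs of length $\lambda$. Moreover, no sound proof system whose proofs can be checked in polynomial time has proofs of polynomial length for all valid entailments.*

*Proof.* Both problems are EXP-hard, so the first claim follows from the deterministic time hierarchy theorem. A proof system as described would put entailment in NP. Then $\mathrm{coNEXP}\subset\mathrm{NP}\subset\mathrm{EXP}$, and hence $\mathrm{NEXP}=\mathrm{coNEXP}=\mathrm{NP}$. This contradicts the nondeterministic time hierarchy theorem. See [17] for both theorems. ∎

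**Remark 1.** Composition in [2] also asks that the other components form a compatible environment for each component, that is, $\bigotimes_{j\ne i}\Sigma_j\preccurlyeq\mathcal A_i$ for all $i$ and all implementations. Deciding this is coNEXP-hard as well. Take two copies of each $\mathcal C_i$ and add $\mathcal C_0=(\mathcal I_2,\mathbf 0)$, where $\mathbf 0$ is the zero system. The condition for $\mathcal C_0$ is entailment of $\mathcal C^\circ$. If it holds, omitting any other component leaves a common implementation $\Sigma$ of $\mathcal C_0,\dots,\mathcal C_k$. Then $\Sigma\preccurlyeq\mathcal I_2\otimes\Sigma\preccurlyeq\mathbf 0$, so the remaining conditions hold too.

**Remark 2.** The derivatives $\dot w_j$ can be made additional external variables through elementary contracts with $a=0$. Theorem 8 therefore holds when all assumptions and guarantees are either kinematic relations or static linear relations between positions and velocities. These are the two kinds of equations in the vehicle following contract of [1].

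**Remark 3.** The first statement of Theorem 8 remains true, with the same proof, if simulation is replaced by inclusion of smooth behaviors. The second uses that simulation distinguishes $\mathcal I_1$ from $\mathcal I_2$, and we do not claim it for behavioral inclusion.

## V. Upper bounds for contract composition

Consider arbitrary contracts $\mathcal C_1,\dots,\mathcal C_k,\mathcal C$ whose assumptions and guarantees have at most $n\ge1$ states, and put $N=2(k+1)qn$. All implied constants below are absolute.

**Theorem 10.** *If $\mathcal C_1,\dots,\mathcal C_k$ admit a free variable, they have a non-autonomous common implementation with at most $N^{O(q)}$ states. If they do not entail $\mathcal C$, they have a common implementation with at most $N^{O(q)}$ states that violates $\mathcal C$.*

*Proof.* See Appendix B. ∎

**Corollary 11.** *For contracts with rational matrices, both properties in Definition 2 can be decided in EXPSPACE, and in PSPACE for fixed $q$. If the existential theory of the reals is in NP, then entailment is coNEXP-complete and admitting a free variable is NEXP-complete.*

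*Proof.* A system with $D$ states can be taken to have $H=0$ and at most $D$ driving variables. Implementation and autonomy are tested with polynomially many arithmetic operations and zero tests. The existence of real matrices that pass such a computation is expressed by an existential sentence over the reals of polynomial size [18]. By Theorem 10, non-entailment and admitting a free variable thus reduce to such sentences in time polynomial in $N^q$ and the input length. These sentences are decidable in polynomial space [19]. The completeness claims follow with Theorem 8. ∎

In particular, a proof that entailment lies outside coNEXP would separate NP from PSPACE.

## VI. Illustrative example

The following contracts adapt an integer example from [8]. Let $q\ge3$ and $m\ge2$, and denote the external variables by $w_0,\dots,w_{q-1}$.

| Assumption | Guarantee | Range |
|---|---|---|
| none | $\dot w_0=w_1$ | |
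| $w_0=0$ | $w_j=0$ | $1\le j\le q-1$ |
| $w_j=0$ | $w_{j+1}=w_0$ | $1\le j\le q-2$ |
| $w_j=\alpha w_0$ | $w_{j+1}=0$ | $1\le j\le q-2$, $\alpha=1,\dots,m$ |

These are $k=q+(q-2)(m+1)$ elementary contracts, and only the first involves a derivative.

By the second row, a nonzero solution of (7) can be scaled to a polynomial vector with $u_0=1$. The other rows then read

$$
u_1=s,\qquad u_j\mid u_{j+1}-1,\qquad u_j-\alpha\mid u_{j+1}.
$$

If $u_j$ is nonconstant, the middle relation gives $u_{j+1}\ne0$. The polynomials $u_j-\alpha$ are pairwise coprime, so $\deg u_{j+1}\ge m\deg u_j$. Equality is attained by the solution

$$
u_{j+1}=\prod_{\alpha=1}^m\Big(1-\frac{u_j}{\alpha}\Big).
$$

The least degree of a primitive solution is therefore $m^{q-2}$. By Lemmas 2 and 3, every common implementation with at most $m^{q-2}$ states is autonomous, and so implements $\mathcal C^\circ$. The system $\Sigma(u,1)$ is a common implementation with $m^{q-2}+1$ states that violates $\mathcal C^\circ$.

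For $q=12$ and $m=10$, this gives 122 contracts whose smallest counterexample has exactly $10^{10}+1$ states. For $m\ge q$ and $n=2q$ we have $N\le8m^4\le m^6$, so the smallest counterexample has more than $N^{(q-2)/6}$ states. The exponent in both parts of Theorem 10 is thus optimal up to a constant factor.

## VII. Conclusions

For linear contracts based on simulation and variable sharing, verifying one contract is a problem in linear algebra, whereas entailment by a list of contracts is coNEXP-hard. The worst-case state dimension of a smallest counterexample is $N^{\Theta(q)}$ for $q\ge3$. An efficient calculus of composition for this framework must therefore be incomplete or restrict the contracts or their interconnection. It remains open whether entailment belongs to coNEXP.

## Appendix A. Proof of Theorem 7

*1) Tilings.* A domino system is a finite set $\Theta$ with two relations $\mathcal R_1,\mathcal R_2\subset\Theta^2$. A tiling of $\mathbb Z_P\times\mathbb Z_Q$ is a map $\tau$ to $\Theta$ such that, for all $i,j$,

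$$
(\tau(i,j),\tau(i+1,j))\in\mathcal R_1,\qquad(\tau(i,j),\tau(i,j+1))\in\mathcal R_2 .
$$

Fix a NEXP-complete language accepted by a nondeterministic one-tape machine in time and space $2^l$ on inputs of length $l$. By [15, Theorem 6.1.2], also stated in [16, Theorem 3.2], there are a domino system and a linear-time map from inputs of length $l$ to words $\omega\in\Theta^l$ with the following property. For any $P,Q>2^l+2$, the input is accepted if and only if $\mathbb Z_P\times\mathbb Z_Q$ has a tiling in which $\omega$ occurs horizontally.

Add a marked copy of the tile at each position of $\omega$. Copies inherit the compatibilities of their originals, with the extra restriction that each copy except the last can be followed horizontally only by the next copy. The question becomes whether some tiling contains the first marked tile $t_0$. We take $P=2^{l+2}$ and $Q=P+1$.

*2) The grid.* Put

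$$
L=PQ,\qquad m=L^2,\qquad r_1=1+LQ,\qquad r_2=1+LP,\qquad D=mr_1r_2 .
$$

Then

$$
r_1^ir_2^j\equiv1+L(Qi+Pj)\pmod m. \tag{10}
$$

As $P$ and $Q$ are coprime, (10) defines an injective map from $\mathbb Z_P\times\mathbb Z_Q$ to the residues modulo $m$. All its values are congruent to one modulo $L$, so none is the negative of another.

*3) The constraints.* Define $s^m$ and $s^D$ by Lemma 5. Introduce unknowns $f$, $f_t$ and $h_{t,\nu}$ for $t\in\Theta$ and $\nu\in\{1,2\}$. Require each of them to divide $s^D-1$ and to take the value one at $s=0$. They are then circular. We wish to impose

$$
f\mid s^m-1,\qquad f_t\mid h_{t,\nu}, \tag{11}
$$

$$
f=\prod_{t\in\Theta}f_t,\qquad
h_{t,\nu}(s)=\prod_{t':\,(t,t')\in\mathcal R_\nu}f_{t'}(s^{r_\nu}),\qquad f_{t_0}\ne1. \tag{12}
$$

The relations (11) are constraints. Both sides of each relation in (12) are circular of degree at most $E=|\Theta|Dr_1$. Let $\kappa$ be the least integer with $2^\kappa>E+1$, and put $c=2^{2^\kappa}$. By Lemma 6, each relation in (12) is equivalent to its evaluation at $s=c$.

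The constants $c$, $c^{r_1}$ and $c^{r_2}$ are obtained from $2$ by $O(\log E)$ multiplications. The required evaluations and products are expressed by (8), and the inequation by $f_{t_0}(c)-1\mid1$. Hence (11) and (12) are equivalent to a list of constraints that can be constructed in time polynomial in $l$.

*4) A solution gives a tiling.* Let $Z_t$ be the set of complex roots of $f_t$. Since $\prod_tf_t$ divides the squarefree polynomial $s^m-1$, the $Z_t$ are disjoint sets of $m$-th roots of unity. If $\xi\in Z_t$, then $h_{t,\nu}(\xi)=0$, so $\xi^{r_\nu}\in Z_{t'}$ for some $t'$ with $(t,t')\in\mathcal R_\nu$.

As $f_{t_0}\ne1$, there is a $\zeta\in Z_{t_0}$. By induction, each $\zeta^{r_1^ir_2^j}$ with $i,j\ge0$ lies in exactly one set $Z_{\tau(i,j)}$, and $\tau$ respects both relations. By (10), $\tau$ has periods $P$ and $Q$. It is thus a tiling with $\tau(0,0)=t_0$.

*5) A tiling gives a solution.* Let $\tau$ be a tiling containing $t_0$, let $\zeta$ be a primitive $m$-th root of unity, and put

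$$
Z_t=\{\zeta^{\pm r_1^ir_2^j}\mid\tau(i,j)=t\},\qquad f_t=\prod_{\xi\in Z_t}(1-s/\xi).
$$

The sets $Z_t$ are disjoint by part 2. They are closed under conjugation, so the $f_t$ are real. Define $f$ and $h_{t,\nu}$ by (12). Then $f\mid s^m-1$ and

$$
h_{t,\nu}\mid f(s^{r_\nu})\mid s^{mr_\nu}-1\mid s^D-1 .
$$

Because $\tau$ is a tiling, every root of the squarefree polynomial $f_t$ is a root of $h_{t,\nu}$. Finally, $Z_{t_0}$ is nonempty. All constraints are therefore satisfied. ∎

## Appendix B. Proof of Theorem 10

Let $a_i,g_i$ and $a,g$ be kernel representations for $\mathcal C_i=(\mathcal A_i,\mathcal G_i)$ and $\mathcal C=(\mathcal A,\mathcal G)$, each with $q$ rows and degree at most $n$. Let $\Lambda$ be the set of all their rows, so that $|\Lambda|\le N$. We first bound orders of vanishing at a single prime.

**Lemma 12.** *Let $f_1,\dots,f_m$ be polynomial rows of length $r$ and degree at most $\eta$, let $p$ be a prime, and let $x\in\mathbb R[s]^r$. There is an $x'\in\mathbb R[s]^r$ such that the values $\operatorname{ord}_pf_jx'$ satisfy the same order relations as the values $\operatorname{ord}_pf_jx$, are infinite for the same $j$, and are otherwise at most $m(r\eta+1)$.*

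*Proof.* Sort zero and the finite values $\operatorname{ord}_pf_jx$. Suppose that two consecutive values $\mu<\mu'$ differ by more than $r\eta+1$. From the rows of order at least $\mu'$, including those of infinite order, select a basis of their span and stack it as a matrix $F$. Cramer's rule gives a right inverse $F^+$ whose entries have order at least $-r\eta$. Put

$$
\tilde x=x+(p^{-1}-1)F^+Fx .
$$

Then $\operatorname{ord}_p(\tilde x-x)>\mu$, so $\tilde x\in R_p^r$ and all orders up to $\mu$ are unchanged. For the other rows, $f_j\tilde x=p^{-1}f_jx$. The gap has thus decreased by one. Repeat until no such gap remains, and clear denominators by a polynomial coprime to $p$. ∎

The next lemma follows the scheme of [6], [8], [9]. It also preserves the direction of a solution at $s=\infty$, which is needed for simulation.

**Lemma 13.** *Let $u\ne0$ solve (7). There are a polynomial solution $u'$ of degree at most $N^{O(q)}$ and a $\phi\in K$ such that the same rows of $\Lambda$ annihilate $u$ and $u'$, and $\deg(\phi u'-u)\le\deg u-n$.*

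*Proof.* Throughout, $u=Ux$, where $U$ is a polynomial $q\times r$ matrix of full column rank and $x\in K^r$. Put $\eta=n+\deg U$. A number is *small* if it is at most $N^{O(1)}\eta$. A rational matrix is small if it is a polynomial matrix of small degree divided by a polynomial of small degree. By Cramer's rule, small matrices have small kernel bases, echelon forms and one-sided inverses.

Initially, the columns of $U$ form a basis of the common kernel of the rows in $\Lambda$ that annihilate $u$, with $\eta\le N^{O(1)}$. The nonzero rows $fU$ with $f\in\Lambda$ are called *listed*. No listed row annihilates $x$, and $a_iU=0$ implies $g_iU=0$. Both facts persist when $U$ is changed below.

*Step 1: Reduction of the dimension.* Call a subspace of $K^{1\times r}$ *closed* if it contains the rows of $g_iU$ whenever it contains all rows of $a_iU$. For a listed row $f$, let $\mathcal M_f$ be the smallest closed subspace containing $f$. We claim that there is a small polynomial $c\ne0$ such that

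$$
fx\mid c\,hx\qquad\text{for every polynomial row }h\in\mathcal M_f. \tag{13}
$$

Indeed, $\mathcal M_f$ is obtained from $f$ in at most $k$ steps, each of which adjoins the rows of some $g_iU$. Suppose that the divisibility holds for the rows collected so far. After multiplying $c$ by a nonzero maximal minor of a basis chosen among them, it holds for every polynomial row in their span. If this span contains the rows of $a_iU$, then (7) extends it to the rows of $g_iU$. This proves (13) with $\deg c\le(k+1)r\eta$.

Let $f_1,\dots,f_m$ be the listed rows with $\mathcal M_f\ne Kf$, ordered by nondecreasing $\deg f_jx$. Let $\mathcal F_j$ be the span of $f_1,\dots,f_j$. Suppose that, for some $j$,

$$
\mathcal M_{f_j}\cap\mathcal F_j\ne Kf_j\qquad\text{or}\qquad\deg f_jx>\deg x-(2r+2)\eta. \tag{14}
$$

Then there is a small polynomial row $h\in\mathcal M_{f_j}\setminus Kf_j$ for which $\deg hx-\deg f_jx$ is small. In the first case, take a combination of $f_1,\dots,f_j$ with small polynomial coefficients. In the second case, take a listed row.

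By (13), $z=c\,hx/(f_jx)$ is a small polynomial. So $ch-zf_j$ is a small nonzero row that annihilates $x$. Multiply $U$ on the right by a small polynomial basis of the kernel of this row, and update $x$. This lowers $r$ by one and multiplies $\eta$ by at most $N^{O(1)}$. After fewer than $q$ repetitions, (14) fails for all $j$, and $\eta\le N^{O(q)}$.

*Step 2: Choice of coordinates.* Stack the rows $f_j\notin\mathcal F_{j-1}$, in order, as a matrix $F$. Choose a right inverse $F^+$ of degree at most $r\eta$, and put $y=x-F^+Fx\in\ker F$. If $m=0$, put $y=x$. A left inverse of $U$ gives $\deg x\le\deg u+r\eta$. The failure of (14) therefore gives $\deg(Uy-u)\le\deg u-n$.

Write $y=Y\theta$, where $Y$ is a small polynomial basis of $\ker F$. Then $\deg\theta-\deg u$ is small. In the expansion of $\theta$ at infinity, drop all terms of degree less than $\mu=\deg u-n-\deg UY$. This yields a small polynomial vector $y_0\in\ker F$ with $\deg(s^\mu Uy_0-u)\le\deg u-n$. In particular, $y_0\ne0$.

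Form a nonsingular matrix from the columns of $F^+$, with denominators cleared, followed by a small polynomial basis of $\ker F$ that ends in $y_0$. Multiply $U$ on the right by this matrix, and update $x$ and $\eta$. The last column $U_r$ of $U$ now satisfies

$$
\deg(s^\mu U_r-u)\le\deg u-n,\qquad \mu\le\deg u. \tag{15}
$$

Define the *level* of a row as the index of its last nonzero entry, or zero for the zero row. In the new coordinates, $\mathcal F_j$ consists of all rows of level at most $\dim\mathcal F_j$. Since the first alternative of (14) fails, we obtain for every listed row $f$:

$$
\text{each row in }\mathcal M_f\setminus Kf\text{ has a higher level than }f. \tag{16}
$$

*Step 3: Local solutions.* Call $\xi\in R_p^r$ a *local solution at $p$* if no listed row annihilates it and $\operatorname{ord}_pa_iU\xi\le\operatorname{ord}_pg_iU\xi$ for all $i$. Its *depth* is the least integer $e\ge1$ that exceeds the orders of all listed rows at $\xi$. Every vector congruent to $\xi$ modulo $p^e$ is again a local solution. By Lemma 12, applied to a polynomial multiple of $x$, every prime has a local solution of small depth.

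Let $f$ be a listed row of level $j$. By (16), $\mathcal M_f$ has a small basis $f,b_1,\dots,b_t$ in which the $b_l$ have distinct levels greater than $j$. Let $J$ be the set of the other indices greater than $j$, and let $\mathbf e_i$ denote the unit rows. Each listed row has a unique decomposition

$$
h=h^f+\sum_l\alpha_lb_l+\sum_{i\in J}\beta_i\mathbf e_i, \tag{17}
$$

with $h^f$ of level at most $j$. Here $h\in\mathcal M_f$ if and only if $h^f\in Kf$ and all $\beta_i$ vanish.

Let $\mathcal H$ consist of the listed rows and all nonzero rows $h^f$, so that $|\mathcal H|\le N+N^2$. Consider, for all $f$ and $h$, the nonzero coefficients $\alpha_l,\beta_i$ and the nonzero entries of the rows $b_l$ and of the rows in $\mathcal H$. Call $p$ *good* if all of these are units of $R_p$. The product of the remaining primes has small degree.

Let $p$ be good and let polynomial values for the first $j$ coordinates be given. We need two extension rules.

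**(A)** If all listed rows of level at most $j$ take unit values, the coordinates extend to a local solution of depth one.

To see this, choose generic real constants for the remaining coordinates. Modulo $p$, each listed row of higher level is a nonconstant affine function of these constants. All listed rows then take unit values, which suffices.

**(B)** Suppose that a listed row $f$ of level $j$ takes a value of finite order $e\ge1$, and that all rows in $\mathcal H\setminus Kf$ of level at most $j$ take unit values. Then the coordinates extend to a local solution of depth $e+1$.

To see this, prescribe generic real constants for $\xi_i$, $i\in J$, and for $p^{-e}b_l\xi$. These conditions determine $\xi\in R_p^r$ by a triangular system with unit pivots. Consider a listed row $h$ and its decomposition (17).

- If some $\beta_i\ne0$, then $h\xi$ is a unit by genericity.
- If all $\beta_i=0$ and $h^f\notin Kf$, then $h\xi\equiv h^f\xi$ modulo $p$, which is a unit by hypothesis.
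- If $h\in\mathcal M_f$, it is a nontrivial combination of $f,b_1,\dots,b_t$ whose coefficients are zero or units. Then $\operatorname{ord}_ph\xi=e$ by genericity.

So listed rows have order $e$ inside $\mathcal M_f$ and order zero outside it. As $\mathcal M_f$ is closed, $\xi$ is a local solution.

*Step 4: A global solution.* For non-proportional $h,h'\in\mathcal H$ of equal level $j$, call $h_j'h-h_jh'$ their *eliminant*. It is a nonzero row of level less than $j$. Fix a small $\Gamma\ge\eta$ that exceeds the degree difference of any two nonzero entries of eliminants or rows in $\mathcal H$. We choose polynomials $x_1',\dots,x_r'$ in turn, subject to

$$
x_1'\ne0,\qquad \deg x_j'\ge\deg x_{j-1}'+\Gamma\quad(j\ge2). \tag{18}
$$

Then no eliminant and no row in $\mathcal H$ annihilates $x'$, because its last nonzero term has the highest degree.

We maintain a finite set $S$ of primes and, for each $p\in S$, a local solution $\xi^p$ of depth $e_p$. After stage $j$, we require that $x_i'\equiv\xi_i^p\pmod{p^{e_p}}$ for all $i\le j$ and $p\in S$. We also require that all rows in $\mathcal H$ of level at most $j$ take unit values at every $p\notin S$. Initially, $S$ consists of the primes that are not good, with local solutions of small depth. Stage $j$ has three parts.

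1. Add to $S$ every new prime at which an eliminant of two rows of level $j$ takes a non-unit value. Use (A) to extend $x_1',\dots,x_{j-1}'$ to a local solution there.
2. Choose $x_j'$ by the Chinese remainder theorem to satisfy its congruences for all $p\in S$. Add a multiple of the modulus to obtain (18).
3. Consider each $p\notin S$ at which some $f\in\mathcal H$ of level $j$ takes a non-unit value. By part 1, all rows in $\mathcal H\setminus Kf$ of level $j$ take unit values at $p$. Add $p$ to $S$, and extend $x_1',\dots,x_j'$ by (B) if $Kf$ contains a listed row, and by (A) otherwise.

Both requirements are preserved. Let $\Delta_j$ be the maximum of $\eta$, the degrees of $x_1',\dots,x_j'$, and $\sum_{p\in S}e_p\deg p$ after stage $j$. Then $\Delta_0\le N^{O(1)}\eta^2$. Each stage evaluates $N^{O(1)}$ small rows, and the depth assigned to a new prime is at most twice its multiplicity in one of these values. Hence $\Delta_j\le N^{O(1)}\Delta_{j-1}$, and $\Delta_r\le N^{O(q)}$.

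The final vector $x'$ is a local solution at the primes in $S$ by the congruences. At every other prime, all listed rows take unit values. So $u'=Ux'$ solves (7), has degree at most $N^{O(q)}$, and is annihilated by the same rows of $\Lambda$ as $u$. By (18), $\deg(u'/x_r'-U_r)\le-n$. Together with (15), this proves the lemma with $\phi=s^\mu/x_r'$. ∎

*Proof of Theorem 10.* If the contracts admit a free variable, Theorem 4 and Lemma 13 give a primitive solution $u'$ of degree at most $N^{O(q)}$. By Lemma 3, $\Sigma(u',n)$ is the required system.

Next, let $\Sigma$ be a common implementation that violates $\mathcal C$. After replacing it by $\mathcal A\otimes\Sigma$, we have $\Sigma\preccurlyeq\mathcal A$ and $\Sigma\not\preccurlyeq\mathcal G$. Lemma 1 leaves two cases.

*Case 1: $\mathfrak B(\Sigma)\not\subset\mathfrak B(\mathcal G)$.* Let $b$ be a kernel representation of $\Sigma$. Some row of $g$ is not a polynomial combination of the rows of $b$. The Smith form of $b$ then gives a prime $p$, an $e\ge1$ and a polynomial vector $u$ with $bu\equiv0$ and $gu\not\equiv0$ modulo $p^e$. Consider the autonomous system

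$$
w=u(\tfrac d{dt})\ell,\qquad p^e(\tfrac d{dt})\ell=0,
$$

which has at most $2e$ states. It is simulated by $\Sigma$ but not by $\mathcal G$, so it is a common implementation that violates $\mathcal C$.

A system of this form implements $\mathcal C_i$ if and only if

$$
\min\{e,\operatorname{ord}_pa_iu\}\le\operatorname{ord}_pg_iu,
$$

and likewise for $\mathcal C$. Apply Lemma 12 to the vector $(u,p^e)$, using the rows in $\Lambda$ and the last coordinate. Take the order of the new last coordinate as the new $e$. The truth values of all these inequalities are preserved, and now $e\le N^{O(1)}$.

*Case 2: $\mathfrak B(\Sigma)\subset\mathfrak B(\mathcal G)$ and there is a $v\in\mathfrak L(\Sigma)\setminus\mathfrak L(\mathcal G)$.* Put $\rho=-\deg v$ and let $u\in Kv$ be primitive. By Lemma 2, $\Sigma(u,\rho)\preccurlyeq\Sigma$. Hence $v$ solves (7) and $gv=0$, so that $\rho<n$ by (5).

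Apply Lemma 13 to $v$, scale $u'$ to be primitive, and adjust $\phi$ accordingly. Then $v'=\phi u'$ satisfies $\deg v'=-\rho$ and $\deg(v'-v)\le-n$. Let $\mathcal X$ be any of $\mathcal A_i,\mathcal G_i,\mathcal A,\mathcal G$, and let $\theta\in K$ be proper. We claim that

$$
\theta v\in\mathfrak L(\mathcal X)\iff\theta v'\in\mathfrak L(\mathcal X).
$$

The kernel representation of $\mathcal X$ annihilates both or neither of $v$ and $v'$. If it annihilates neither, both sides mean $\theta=0$. If it annihilates both, then $\theta(v'-v)\in\mathfrak L(\mathcal X)$ by (5). This proves the claim.

By (4) and Lemma 3, $\Sigma(u',\rho)$ therefore implements every $\mathcal C_i$ and violates $\mathcal C$. It has $\deg u'+\rho\le N^{O(q)}$ states. ∎
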